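# K-SCALING BEYOND THE SURROGATE: A COMPLETE PHASE DIAGRAM FOR LEARNING RATE SCHEDULES OF SGD AND SIGNSGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the jointly optimal peak learning rate (LR) and decay ratio depend on the batch size (BS) $B$ and the data budget $D$. The K-scaling theorem of Anonymous (2026) makes both functions of $x=B/B_c(D)$, with a common transition at $x=1$. That theorem concerns a surrogate loss and assumes power decay, fast noise forgetting and an LR ceiling. We first solve the surrogate problem for every monotone decay profile with a power-law ending and every forgetting exponent. Exactly four regimes occur, and we give a necessary and sufficient condition for the K shape. We then prove that the exact risk of discrete mini-batch SGD in power-law regression follows these profiles, with no ceiling imposed and uniformly far beyond the critical BS. Finally, we prove K-scaling for discrete signSGD on noisy quadratics over an explicit range of task difficulties. There the peak LR is proportional to $\min\{1,\sqrt x\}$, the profile that Anonymous (2026) fitted to language models.

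## 1 INTRODUCTION

Tuning an LR schedule largely comes down to two numbers: the peak LR $\eta$ and the decay ratio $r$, the share of steps spent annealing. Pure decay has $r=1$, and warmup–stable–decay (WSD; Hu et al., 2024) has $r<1$. Given a final loss $\mathcal L_{D,B}$, we want to determine

$$(\eta^\star,r^\star)\in\arg\min_{\eta,\,r}\ \mathcal L_{D,B}(\eta,r).\tag{1.1}$$

Anonymous (2026, Theorem 1) solved (1.1) under a ceiling $\eta\le h$, for the large-budget limit of the functional scaling law (FSL). Below a critical BS (CBS) $B_c(D)$, pure decay is optimal and $\eta^\star=hx$. Above it, $\eta^\star=h$ and $r^\star$ decreases.

This leaves open whether an actual optimizer behaves in the same way. FSL is usually derived up to constant factors, whereas $r^\star$ is determined by constants and, at large $x$, by lower-order terms. That paper also asks for a theory explaining two observations: the peak LR grows like $\sqrt x$, and the two transitions need not coincide.

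**Theoretical results: from the surrogate to the optimizer.**

- **A complete phase diagram (Theorem 1).** The transitions can coincide or split, pure decay can be suboptimal at every BS, and the optimal peak LR can jump downward as BS grows. An explicit test decides which occurs.
- **Exact SGD without a ceiling (Theorem 2).** Every minimizer of the true risk over all $\eta\ge0$ follows these profiles with $h=2/\lambda_1$, where $\lambda_1$ is the top curvature. Except at one borderline exponent, the relative error vanishes uniformly from $B=1$ to within a logarithm of a second, polynomially larger critical scale.
- **The square-root branch (Theorem 3).** For signSGD under a fixed ceiling, the same diagram holds with $\sqrt x$ in place of $x$.

**Remark 1.1 (Why the ceiling needs a proof).** A decaying schedule may start above $2/\lambda_1$. For linear decay from $3/\lambda_1$, we have $\int_0^1\log|1-3t|\,dt<0$, so noiseless gradient descent still contracts the top mode. The ceiling in Theorem 2 comes from sampling noise, which passes transient growth to modes too slow to forget it.

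## 2 RELATED WORK

**Functional scaling laws.** Li et al. (2025) introduced FSL. Li et al. (2026) and Bordelon & Mori (2026) optimize such continuous-time approximations under a ceiling and obtain power decay or WSD. We take the intrinsic-time coordinates, and the compactness strategy at fixed $x$, from Anonymous (2026).

**Exact risk and critical batch size.** Zhang et al. (2025) obtain CBS exponents for averaged SGD. Closest to Theorem 2, Colomban et al. (2026) derive sharp asymptotics for linear decay at a fixed ratio. They show that pure decay is optimal and that batching is free below a CBS. Their features decouple the eigendirections, and Gaussian features are compared numerically. We cover coupled features, general profiles and vanishing decay ratios. Wen et al. (2026) note that at a saturated peak LR the decay length enters only at lower order, and leave its tuning aside. Our second-moment recursion is standard (Bordelon & Pehlevan, 2022). J.-N. Wang et al. (2026) use it to find the stability threshold of constant LRs.

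**Square-root scaling.** Square-root rules follow from SDE approximations (Malladi et al., 2022) and convergence bounds (Shulgin et al., 2026; Dang et al., 2026). Our signSGD clock and exponents are those of Z. Wang et al. (2026). They prove an FSL for an SDE model, up to constants, when $\eta\sqrt B\lesssim1$. A budget-independent plateau requires $\eta\sqrt B\to\infty$, which Theorem 3 covers.

## 3 SETUP AND FUNCTIONAL SCALING LAWS

### 3.1 Schedules

A *profile* is a continuous nonincreasing $\xi:[0,1]\to[0,1]$ with $\xi(0)=1$ and $\xi(1-y)\sim\xi_0y^p$ as $y\downarrow0$, for some $\xi_0,p>0$. Set

$$\alpha=\frac p{1+p},\qquad m=\int_0^1\xi,\qquad c=\frac{1-m}m .$$

With $N=D/B$ steps, the LR $\eta(z)$ equals $\eta$ up to $z=(1-r)N$, and $\eta\,\xi\big(1-\frac{N-z}{rN}\big)$ afterwards.

Let $\Xi(y)=m^{-1}\int_{1-y}^1\xi$. Define $\psi$ by $\psi(\Xi(y))=\xi(1-y)$, with $\psi=1$ on $[1,\infty]$. It is continuous and nondecreasing, and $\psi(t)\sim\psi_0t^\alpha$ at zero for some $\psi_0>0$.

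### 3.2 Intrinsic Time and the Surrogate Loss

Fix a clock exponent $\mu\in(0,1]$. It will be $1$ for SGD and $1/2$ for signSGD. The effective LR is $\gamma(z)=B^{1-\mu}\eta(z)$, with peak $\gamma$. The remaining intrinsic time is $v(z)=\int_z^N\gamma(z')\,dz'$, and $T=v(0)$. The FSL loss is

$$\mathcal F=S(T)+\frac1B\int_0^N\gamma(z)^2K(v(z))\,dz.\tag{3.1}$$

Here $S>0$ is continuous and nonincreasing, and $K\ge0$ is continuous. We assume $S(t)\sim C_St^{-s}$ and $K(t)\sim C_Kt^{-\nu}$, with $C_S,C_K,s,\nu>0$.

Put $U=\gamma N$. The intrinsic time spent in decay is $q=mrU$, and we write $\rho=q/T$. Then

$$U=T+cq,\qquad r=\mathsf r(\rho):=\frac{(1+c)\rho}{1+c\rho},\qquad\gamma(z)=\gamma\,\psi(v(z)/q).$$

Changing variables in (3.1) gives

$$\mathcal F=S(T)+\frac UD\,W(T,q),\qquad W(T,q)=\int_0^TK(v)\psi(v/q)\,dv.\tag{3.2}$$

The ceiling $\eta\le h$ reads $U\le\bar U:=hDB^{-\mu}$.

## 4 THE PHASE DIAGRAM UNDER FUNCTIONAL SCALING LAW

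**Theoretical setting.** Define

$$\beta=\min\{\alpha,\nu-1\},\quad k=s+1-\beta,\quad A=\int_0^1\psi(t)t^{-\nu}dt\in(0,\infty],\quad g=\beta+\frac1A .$$

We assume $s>\beta$ throughout, which is the condition for the CBS to grow polynomially in $D$. By Lemma A.1, the leading part of $\mathcal F$ is

$$\mathcal J=C_ST^{-s}+\frac MD\,T^{1-\beta}G(\rho),\qquad G(\rho)=(1+c\rho)w(\rho),\qquad w(\rho)=1+g\int_\rho^1t^{-1-\beta}dt.\tag{4.1}$$

The factor $M>0$ is a constant unless $\nu=1+\alpha$, in which case it is proportional to $\log D$.

Let $\rho_1=\inf(\{\rho\in(0,1]:G'(\rho)>0\}\cup\{1\})$. Put $\rho_0=\rho_1$ if $G(\rho_1)<G(1)$, and $\rho_0=1$ otherwise. Define

$$T_D=\Big(\frac{sC_SD}M\Big)^{1/k},\quad\mathsf u(\rho)=\frac{1+c\rho}{[(1-\beta)G(\rho)]^{1/k}},\quad u_0=\mathsf u(\rho_0),\quad B_c(D)=\Big(\frac{hD}{u_0T_D}\Big)^{1/\mu}.$$

Thus $B_c\propto D^{(1-1/k)/\mu}$ when $\nu\ne1+\alpha$. Finally, let $R(x)=\mathsf r(\rho)$, where $\rho\in(0,1]$ is the unique solution of

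$$\Phi(\rho):=\frac{c(1+c\rho)^{s-\beta}}{g\rho^{-1-\beta}+c(g-\beta)}=\min\{\Phi(1),\,u_0^kx^{-\mu k}\}.\tag{4.2}$$

**Theorem 1 (Complete phase diagram).** *The minimizers $(F_\eta,F_r)$ of $\mathcal J$ over $0<\eta\le h$ and $r\in[0,1]$ depend only on $x=B/B_c(D)$. Exactly one of the four regimes below holds. In regimes I–III, the minimizer is unique and equals*

$$F_\eta(x)=h\min\{1,x^\mu\},\qquad F_r(x)=R(\max\{1,x\}).\tag{4.3}$$

- **I (K shape):** *$g=1-m$ and $2g\le1+\beta$. Then $F_r=1$ for $x\le1$, and $F_r$ strictly decreases for $x\ge1$.*
- **II (Split transitions):** *$\rho_1=1$ and $g>1-m$. Then $F_r=1$ up to the following point, and strictly decreases afterwards:*
$$x_r=\Big(\frac{g/(1-m)-\beta}{1-\beta}\Big)^{1/(\mu k)}>1 .$$
- **III (WSD at every BS):** *$G(\rho_1)<G(1)$. Then $F_r=\mathsf r(\rho_1)<1$ for $x\le1$, and $F_r$ strictly decreases for $x\ge1$.*
- **IV (Re-entrant):** *$\rho_1<1$ and $G(\rho_1)\ge G(1)$. There are $1\le x_J<x_1$ such that the minimizer is $(h(x/x_1)^\mu,\mathsf r(\rho_1))$ on $(x_J,x_1)$ and (4.3) elsewhere. It is unique outside a set $\mathcal X$, which is $\{x_J\}$ if $G(\rho_1)>G(1)$ and $(0,1]$ otherwise.*

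*In every regime, $F_r(x)\sim Cx^{-\mu k/(1+\beta)}$ as $x\to\infty$, for some $C>0$.*

**When the K shape holds.** Regime I is necessary and sufficient for the structure found by Anonymous (2026). Their theorem is the case $\xi(t)=(1-t)^p$, $\mu=1$, $\nu>1+\alpha$. There $g=\beta=\alpha$ and $c=p$, and (4.2) reduces to their equation for $R$. For power decay, the sharp condition is $\nu\ge2\alpha$ (Section 6).

**Collapse beyond fixed $x$.** Set $\mathcal X=\emptyset$ in regimes I–III. We say that a loss $\mathcal L$ *follows the profiles* on a range of batch sizes if

$$\frac{\eta^\star}{F_\eta(x)}\to1,\qquad\frac{r^\star}{F_r(x)}\to1,\qquad\frac{\min\mathcal L}{\min\mathcal J}\to1\tag{4.4}$$

for every choice of minimizers, along every sequence in that range with $D\to\infty$ and $x$ bounded away from $\mathcal X$. In regimes I–III, this is uniform convergence over the range. Define a second critical scale

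$$B_2(D)=D^{(s+1)/(s+2)} .$$

**Proposition 4.1.** *Under the ceiling $\eta\le h$, the loss $\mathcal F$ follows the profiles for $B=O(B_c)$. Suppose also that $\mu=1$, $S$ is convex, $\nu>1$ and $\nu\ne1+\alpha$. Then it follows them for $B=o(B_2)$. This range is sharp: for some $C$, we have $r^\star=0$ whenever $CB_2\le B\le D$.*

## 5 K-SCALING FOR DISCRETE OPTIMIZERS

Now $B$ and $N$ are positive integers, and step $i=0,\dots,N-1$ uses $\eta_i=\eta(i)$. Let $H=\operatorname{diag}(\lambda_j)$ with $\lambda_1\ge\lambda_2\ge\dots>0$, and let $b_j=\lambda_j(\theta_j^*)^2$ for a target $\theta^*$. Assume

$$\lambda_j\sim C_\lambda j^{-a},\qquad b_j\sim C_\theta j^{-1-as_0},\qquad a>1,\quad s_0,C_\lambda,C_\theta>0 .$$

Training starts at $\theta_0=0$. The risk is $\mathcal R_i=\mathbb E\|\theta_i-\theta^*\|_H^2$, and we minimize $\mathcal R=\mathcal R_N$. Given a noise level $\sigma>0$ and $\kappa=\sqrt{2/\pi}$, the profiles are computed from

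$$S(t)=\sum_jb_je^{-2\omega_jt},\qquad K(t)=\bar\sigma^2\sum_j\omega_j^2e^{-2\omega_jt},\tag{5.1}$$

with the following parameters. The exponents $s$ and $\nu$ follow by comparing the sums with integrals.

| Optimizer | $\mu$ | $\omega_j$ | $\bar\sigma$ | $s$ | $\nu$ |
|---|---|---|---|---|---|
| SGD | $1$ | $\lambda_j$ | $\sigma$ | $s_0$ | $2-1/a$ |
| signSGD | $1/2$ | $\kappa\sqrt{\lambda_j}/\sigma$ | $\sigma/\kappa$ | $2s_0$ | $2-2/a$ |

**Mini-batch SGD.** Features satisfy $\mathbb E\,\phi\phi^\top=H$. Labels are $\langle\phi,\theta^*\rangle$ plus independent centered noise of variance $\sigma^2$. Each step averages the gradient of half the squared error over $B$ fresh samples. We assume that, for some $0<c_0\le c_1$, all $j$, and all $\vartheta$ with $\|\vartheta\|_H<\infty$,

$$c_0\lambda_j\|\vartheta\|_H^2\le\operatorname{Var}\big(\phi_j\langle\phi,\vartheta\rangle\big)\le c_1\lambda_j\|\vartheta\|_H^2.\tag{5.2}$$

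Centered Gaussian features satisfy this with $c_0=1$ and $c_1=2$.

**Theorem 2 (SGD without a ceiling).** *Minimize the exact risk of mini-batch SGD over all $\eta\ge0$ and $r\in[0,1]$. It follows the profiles of Theorem 1, with $h=2/\lambda_1$, for $1\le B=O(B_c)$. If $a\ne1+p$, it follows them on the whole range*

$$1\le B\le B_2(D)/\log D .$$

This range includes polynomially large $x$, where $r^\star\to0$ and the tradeoff that determines it is invisible in the leading risk. At $B\asymp B_2$, the predicted decay phase lasts only $O(1)$ steps.

**SignSGD.** We use the noisy quadratic model (Zhang et al., 2019). With independent standard Gaussians $\zeta_{i,j}$,

$$\theta_{i+1,j}=\theta_{i,j}-\eta_i\operatorname{sign}\Big(\lambda_j(\theta_{i,j}-\theta_j^*)+\sigma\sqrt{\lambda_j/B}\,\zeta_{i,j}\Big).$$

**Theorem 3 (Square-root K-scaling).** *Fix $h>0$ and suppose that*

$$\beta<s<\frac{2p(1+\beta)}{1+2p}.\tag{5.3}$$

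*The exact risk of signSGD, minimized over $0\le\eta\le h$ and $r\in[0,1]$, follows the profiles for $1\le B=O(B_c)$. In particular, linear decay with $a\ge2$ is in regime I, and*

$$\eta^\star\sim h\min\{1,\sqrt x\},\qquad B_c(D)=D^{2-2/k+o(1)}.$$

**Why the square-root clock survives.** When $\eta\sqrt B\to\infty$, the sign saturates in the sharp coordinates. These stay confined and settle during decay, while the flat coordinates that limit learning still respond linearly.

By (4.4), the optimal risk is asymptotically that of $B=1$ for all $B\le B_c$. For $\nu<1+\alpha$, Z. Wang et al. (2026) obtain a CBS of order $D^{1-1/k}$ under their restriction $\eta\sqrt B\lesssim1$. In our model, removing that restriction doubles the exponent.

## 6 REVISITING COMMON DECAY SHAPES

**All four regimes occur.** Appendix B verifies the following table. Each row is realized by SGD for a suitable $a$.

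| Profile $\xi(t)$ | Forgetting | Regime |
|---|---|---|
| $(1-t)^p$ | $\nu\ge2\alpha$ | I |
| $(1-t)^p$ | $\nu<2\alpha$ | III |
| $(1+\cos\pi t)/2$ | $\nu\ge5/3$ | II, with $x_r=2^{1/(\mu k)}$ |
| $1-\sqrt t$ | $\nu\ge3/2$ | III, with plateau $r=3/4$ |
| $\frac12(1-t)^3+\frac12(1-t)^n$, $n$ large | $\nu=3/2$ | IV |

For SGD with linear decay, the K shape therefore holds for every $a>1$, whereas $\nu>1+\alpha$ requires $a>2$. The boundary $\nu=2\alpha$ corresponds to $p=2a-1$, the optimal decay exponent of Li et al. (2026).

**Power decay cannot split the transitions.** The reason does not depend on FSL.

**Proposition 6.1.** *Let $\xi(t)=(1-t)^p$. Let $\mathcal L$ be a functional of the schedule on $[0,N]$ that is $L^1$-Lipschitz on uniformly bounded sets. Wherever $\mathcal L(\cdot,1)$ is differentiable,*

$$\partial_r\mathcal L(\eta,1^-)=-p\eta\,\partial_\eta\mathcal L(\eta,1).$$

*Hence pure decay is suboptimal at the ceiling whenever $\partial_\eta\mathcal L(h,1)<0$.*

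*Proof.* The schedule $(\eta,r)$ is the schedule $(\eta r^{-p},1)$ clipped at height $\eta$. Their $L^1$ distance is at most $(1-r)N\eta(r^{-p}-1)$. So $\mathcal L(\eta,r)=\mathcal L(\eta r^{-p},1)+O((1-r)^2)$, and we differentiate at $r=1$. □

## 7 CONCLUSION AND DISCUSSION

Collapse in $x=B/B_c(D)$ holds for every profile considered here, and the K shape is one of four possible outcomes. The same diagram governs the exact risks of two optimizers. It yields both a square-root branch and separate transitions.

Several limits remain. We omit warmup, momentum and finite model size, and we report no experiments. Theorem 3 assumes its ceiling, diagonal curvature, additive Gaussian noise and (5.3), so it is not a theorem about Muon. Our split has a budget-independent ratio and requires a non-power profile. It therefore does not explain separate scales fitted to linear-decay experiments, and Proposition 6.1 constrains any model that would.

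## A THE INTRINSIC-TIME REDUCTION

Below, $C$ and $c'$ are positive constants independent of $D$, $B$ and the mode $j$. A term is *negligible* if it is $O(D^{-n})$ for every $n$. The definitions give

$$\gamma(z)\ge\gamma\,\xi(z/N),\qquad m\gamma N\le T\le\gamma N,\qquad\psi(t)\le Ct^\alpha .$$

Also, $W$ is nonincreasing in $q$, and $W\ge\psi(1/2)\int_{T/2}^TK\gtrsim T^{1-\nu}$ for large $T$.

**Lemma A.1.** *As $q\to\infty$, uniformly in $T\ge q$, we have $W(T,q)\sim MT^{-\beta}w(q/T)$, where*

$$M=\begin{cases}\psi_0\int_0^\infty v^\alpha K(v)\,dv,&\nu>1+\alpha,\\ \psi_0C_Kk^{-1}\log D,&\nu=1+\alpha,\\ C_KA,&\nu<1+\alpha.\end{cases}$$

*The middle case requires $\log q\sim k^{-1}\log D$. Without that condition, it reads $W\sim\psi_0C_Kq^{-\alpha}\log q$.*

*Proof.* If $\nu\ge1+\alpha$, then $A=\infty$ and $g=\beta=\alpha$, so $T^{-\beta}w(q/T)=q^{-\alpha}$. For $\nu>1+\alpha$, apply dominated convergence using $q^\alpha\psi(v/q)\le Cv^\alpha$.

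For $\nu=1+\alpha$, consider $[L,q/L]$ with $L$ large. There the integrand is $\psi_0C_Kq^{-\alpha}/v$, up to a factor that tends to one as $L\to\infty$. The rest contributes $O_L(q^{-\alpha})$.

For $\nu<1+\alpha$, splitting at $t=\rho$ gives

$$\int_0^1t^{-\nu}\psi(t/\rho)\,dt=A\rho^{-\beta}+\int_\rho^1t^{-1-\beta}dt=Aw(\rho).\tag{A.1}$$

The outer equality extends to $\rho=0$ by monotone convergence. Replacing $K$ by $C_Kv^{-\nu}$ thus gives the claimed expression, which is at least $Mq^{-\beta}$. The replacement has arbitrarily small relative error on $v\ge L$. On $v\le L$, its error is $O_L(q^{-\alpha})=o(q^{-\beta})$. □

## B PROOF OF THEOREM 1

**Normalization.** Put $u=U/T_D$. Then $\mathcal J=sC_ST_D^{-s}J$, where

$$J(u,\rho)=\tfrac1s\,u^{-s}(1+c\rho)^s+u^{1-\beta}(1+c\rho)^\beta w(\rho).$$

The constraint is $u\le u_0x^{-\mu}$, and $\eta=hx^\mu u/u_0$.

With $\tau=u/(1+c\rho)$, we have $J=\tau^{-s}/s+\tau^{1-\beta}G(\rho)$. So $J(\cdot,\rho)$ has the unique minimizer $\mathsf u(\rho)$, and its minimum is a strictly increasing function of $G(\rho)$.

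**The shape of $G$.** Clearly $g\ge\beta$. Also $g>0$: this is immediate for $\beta\ge0$, and for $\beta<0$ it follows from $A<\int_0^1t^{-\nu}dt=-1/\beta$. We repeatedly use

$$w'=-g\rho^{-1-\beta},\qquad\beta w=g\rho^{-\beta}-(g-\beta).$$

Let $P(\rho)=\rho^{1+\beta}G'(\rho)=c\rho^{1+\beta}w-g(1+c\rho)$. Then

$$P(0+)=-g,\qquad P(1)=(1+c)(1-m-g),$$
$$P'=c\big[(1+\beta)\rho^\beta w-2g\big],\qquad P''=-c(1+\beta)(g-\beta)\rho^{\beta-1}\le0 .$$

Thus $P$ is affine or strictly concave. It has at most two zeros, and $\{P>0\}$ is an interval.

It follows that $G$ strictly decreases on $(0,\rho_1]$. If $\rho_1<1$, it then strictly increases up to some $\rho_2\le1$ and strictly decreases afterwards.

If $\rho_1=1$, then $P(1)\le0$, which means $g\ge1-m$. When $g=1-m$, concavity shows that $\rho_1=1$ exactly when $P'(1)\ge0$, that is, $2g\le1+\beta$. The four regimes are therefore exclusive and exhaustive.

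**The best decay at a given peak.** Put $Q(\rho)=g\rho^{-1-\beta}+c(g-\beta)>0$. Differentiating gives

$$\partial_\rho J=u^{-s}(1+c\rho)^{\beta-1}Q(\rho)\,[\Phi(\rho)-u^k].$$

Since $s>\beta$, the function $\Phi$ strictly increases from $\Phi(0+)=0$. So $J(u,\cdot)$ has the unique minimizer

$$\hat\rho(u)=\Phi^{-1}(\min\{u^k,\Phi(1)\}).$$

**The best peak.** Let $V(u)=J(u,\hat\rho(u))$. As $\hat\rho$ is continuous, the envelope theorem gives

$$V'(u)=u^{-s-1}(1+c\hat\rho)^\beta\big[(1-\beta)u^kw(\hat\rho)-(1+c\hat\rho)^{s-\beta}\big].$$

The identity $(1-\beta)cw-Q=G'$ now determines the sign:

$$\operatorname{sign}V'(u)=\begin{cases}\operatorname{sign}G'(\hat\rho(u)),&u^k\le\Phi(1),\\ \operatorname{sign}(u-\mathsf u(1)),&u^k\ge\Phi(1).\end{cases}\tag{B.1}$$

It also shows that $\mathsf u(\rho)^k=\Phi(\rho)$ whenever $G'(\rho)=0$. Direct substitution gives

$$\frac{\mathsf u(1)^k}{\Phi(1)}=\frac{g/(1-m)-\beta}{1-\beta}.\tag{B.2}$$

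**Regimes I–III.** Here $\rho_0$ is the unique minimizer of $G$, so $(u_0,\rho_0)$ is the unique unconstrained minimizer of $J$. By (B.1), $V$ strictly decreases on $(0,u_0]$. The constrained minimizer is therefore $u=u_0\min\{1,x^{-\mu}\}$, which gives (4.3).

In regimes I and III, $u_0^k=\Phi(\rho_0)$, so $R$ decreases from $x=1$. In regime II, (B.2) shows that it starts decreasing at $x_r$.

**Regime IV.** The inequality $G(1)\le G(\rho_1)$ forces $\rho_2<1$ and $P(1)<0$. Hence $u_0^k>\Phi(1)$. Put $u_i=\Phi(\rho_i)^{1/k}$ for $i=1,2$. By (B.1), $V$ decreases up to $u_1$, increases up to $u_2$, decreases up to $u_0$, and then increases.

Moreover $V(u_0)\le V(u_1)$, with equality exactly when $G(1)=G(\rho_1)$. So there is a unique $u_J\in(u_2,u_0]$ with $V(u_J)=V(u_1)$. Minimizing $V$ on $(0,u_0x^{-\mu}]$ gives the claim, with $x_J=(u_0/u_J)^{1/\mu}$ and $x_1=(u_0/u_1)^{1/\mu}$.

In every regime, the tail follows from $\Phi(\rho)\sim(c/g)\rho^{1+\beta}$. □

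**The examples of Section 6.** Power decay has $\psi(t)=t^\alpha$ on $[0,1]$, so $g=\alpha=1-m$ for every $\nu$. Regime I is then equivalent to $\nu\ge2\alpha$. Otherwise $P(1)=0>P'(1)$, so $G$ increases on $[\rho_1,1]$, which is regime III.

If $\nu\ge1+\alpha$, then $P=(1-\alpha)(c\rho-p)$. Cosine decay has $(p,c)=(2,1)$, and $1-\sqrt t$ has $(p,c)=(1,2)$. This gives their rows.

In the last row, $\beta=1/2$. As $n\to\infty$, we have $m\to1/8$ and $\Xi(y)\to y^4$. By bounded convergence,

$$A=m^{-1}\int_0^1\xi(1-y)^2\,\Xi(y)^{-3/2}dy\to2 .$$

Thus $(g,c)\to(1,7)$. At these values, with $t=\sqrt\rho<1$,

$$G(\rho)-G(1)=\frac{(1-t)\,[2-7t(1-t)]}t>0,\qquad\frac{dG}{dt}\Big|_{t=2/3}=\frac16>0 .$$

So $\rho_1<1$ and $G(\rho_1)>G(1)$. Since $\rho_1$ is a simple zero of $P$, both inequalities persist for large $n$.

## C A LOWER BOUND FOR BOTH OPTIMIZERS

For (5.1), we have $0<\nu<2$, $S\asymp(1+t)^{-s}$ and $K\asymp(1+t)^{-\nu}$. The inequality $y^ne^{-y}\lesssim e^{-y/2}$ gives, for $n=1,2$,

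$$|S^{(n)}(t)|\lesssim\frac{S(t)}{(1+t)^n},\qquad|K^{(n)}(t)|\lesssim\frac{K(t)}{(1+t)^n}.\tag{C.1}$$

Write $\gamma_i=\gamma(i)$ and $e_{i,j}=\lambda_j\mathbb E(\theta_{i,j}-\theta_j^*)^2$. For SGD, (5.2) yields

$$e_{i+1,j}=(1-\eta_i\lambda_j)^2e_{i,j}+\frac{\eta_i^2\lambda_j^2}B\,(\sigma^2+c_{i,j}\mathcal R_i),\qquad c_{i,j}\in[c_0,c_1].\tag{C.2}$$

For signSGD, fix $j$. Put $X_i=\sqrt{B\lambda_j}(\theta_{i,j}-\theta_j^*)/\sigma$ and $d_i=\gamma_i\omega_j/\kappa$. Then $X_{i+1}=X_i-d_i\operatorname{sign}(X_i+\zeta_{i,j})$ and $e_{i,j}=\sigma^2\mathbb EX_i^2/B$. With $f(t)=\operatorname{erf}(t/\sqrt2)$,

$$\mathbb EX_{i+1}^2=\mathbb EX_i^2-2d_i\,\mathbb E[X_if(X_i)]+d_i^2.\tag{C.3}$$

**Lemma C.1.** *For either optimizer and any $(\eta,r)$, we have $\mathcal R\ge(1-C/N)S(T)+Z/B$, where $Z\ge0$ has the following properties along sequences with $T,N\to\infty$.*

*(a) If $Z\to0$, then $Z\ge(1-o(1))\gamma W$.*

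*(b) For fixed $\epsilon\in(0,1)$, $Z\ge(1-o(1))\gamma\int_{\epsilon T}^TK(v)\psi(v/q)\,dv$.*

*Proof.* Since $tf(t)\le\kappa t^2$, both recursions imply

$$e_{i+1,j}\ge(1-2\gamma_i\omega_j)_+\big(e_{i,j}+\bar\sigma^2\gamma_i^2\omega_j^2/B\big).$$

Let $\pi_i(\omega)=\prod_{l=i}^{N-1}(1-2\gamma_l\omega)_+$. Iterating gives

$$\mathcal R\ge\sum_jb_j\pi_0(\omega_j)+\frac ZB,\qquad Z:=\bar\sigma^2\sum_{i,j}\gamma_i^2\omega_j^2\pi_i(\omega_j).$$

For $z\in[i,i+1]$ and $v=v(z)$, monotonicity of the schedule gives $\sum_{l\ge i}\gamma_l\le v+2\gamma_i$. We claim that

$$\pi_i(\omega)\ge e^{-2\omega v}\big[1-\gamma_i(6\omega+4\omega^2v)\big].$$

If $\gamma_i\omega\le1/4$, this follows from $\log(1-y)\ge-y-y^2$ on $[0,1/2]$. Otherwise the right side is negative.

Sum over $j$ and use (C.1). Taking $z=0$ and using $\gamma\le T/(mN)$ proves the signal bound. With $\delta_i=\gamma_i/(1+v(i+1))$, we also obtain

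$$Z\ge\sum_i(1-C\delta_i)_+\int_i^{i+1}\gamma(z)^2K(v(z))\,dz.\tag{C.4}$$

If $v(i)\ge\epsilon T$, then $\delta_i=O_\epsilon(1/N)$. This proves (b).

For (a), it suffices to show that $\max_i\delta_i\to0$. Fix $\epsilon<1/(2C)$, and suppose $i$ is the first index with $\delta_i>\epsilon$. Then $1+v(i)\le(1+1/\epsilon)\gamma_i=o(T)$. The earlier terms of (C.4) give

$$Z\ge\frac{\gamma_i}2\int_{v(i)}^{2v(i)+1}K\ \gtrsim_\epsilon\ (1+v(i))^{2-\nu}\ge1,$$

which contradicts $Z\to0$. □

## D ESTIMATES FOR MINI-BATCH SGD

Here $h=2/\lambda_1$. Define

$$\Pi_{i,n}(\lambda)=\prod_{l=i}^{n-1}(1-\eta_l\lambda)^2,\quad\mathsf S_n=\sum_jb_j\Pi_{0,n}(\lambda_j),\quad\mathsf K_{i,n}=\eta_i^2\sum_j\lambda_j^2\Pi_{i+1,n}(\lambda_j).$$

Unrolling (C.2) gives

$$\frac1B\sum_{i<n}\mathsf K_{i,n}(\sigma^2+c_0\mathcal R_i)\le\mathcal R_n-\mathsf S_n\le\frac1B\sum_{i<n}\mathsf K_{i,n}(\sigma^2+c_1\mathcal R_i).\tag{D.1}$$

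**Lemma D.1 (The ceiling emerges).** *If $\mathcal R\le1$ and $N/\log D\to\infty$, then $\eta\le(1+o(1))h$. If also $r\le1/2$, then $U\le\bar U+O(\log D)$.*

*Proof.* We may assume $\eta>h$. Modes with $\lambda_j\le1/(2\eta N)$ have $\Pi_{i+1,N}(\lambda_j)\ge1/4$, and their squared eigenvalues sum to at least $c'(\eta N)^{-\nu}$. Hence, whenever $\eta_i\ge\eta/2$,

$$\mathsf K_{i,N}\gtrsim\eta^{2-\nu}N^{-\nu}\gtrsim N^{-2}.\tag{D.2}$$

The lower bound in (D.1) then gives $\mathcal R_i\lesssim BN^2$.

If also $i\ge1$ and $\eta_i\ge h$, then (C.2) for the top mode gives

$$\mathcal R_i\ge\frac{4\sigma^2}B\,(2\eta_i/h-1)^{2(i-1)} .$$

Therefore $(i-1)\log(2\eta_i/h-1)\le C\log D$.

Take $i=\lfloor\epsilon N\rfloor$, with $\epsilon>0$ so small that $\xi(\epsilon)\ge1/2$. Since $\eta_i\ge\eta\xi(\epsilon)$, we get $\eta\xi(\epsilon)\le(1+o(1))h$. Letting $\epsilon\downarrow0$ proves the first claim. For the second, take $i=\lfloor N/2\rfloor$, where $\eta_i=\eta$. □

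**Lemma D.2 (Accuracy up to the edge).** *Suppose $\eta\le(1-\delta)h$, with $\delta N\to\infty$, $U/(\delta D)\to0$ and $q/\log D\to\infty$. Then*

$$\mathcal R\le S(T)+(1+o(1))\,\frac UD\,W .$$

*Proof.* **Feedback.** We have $2-\eta_i\lambda_j\ge2\delta$, and

$$\eta_i^2\lambda^2\,\Pi_{i+1,n}=\frac{\eta_i\lambda}{2-\eta_i\lambda}\,(\Pi_{i+1,n}-\Pi_{i,n}).$$

Telescoping gives $\sum_{i<n}\mathsf K_{i,n}\le\eta\operatorname{tr}H/(2\delta)=o(B)$. By (D.1), $\max_n\mathcal R_n$ is bounded, and $\mathcal R_n\le\mathsf S_n+o(1)$ uniformly in $n$.

Fix $\epsilon\in(0,1/4)$. For $l\le N/2$,

$$|1-\eta_l\lambda_j|\le\max\{1-\eta\xi(1/2)\lambda_j,\ 1-2\delta\}.$$

Both $\eta N$ and $\delta N$ diverge, so $\mathsf S_{\lceil\epsilon N\rceil}\to0$ by dominated convergence. As $\mathsf S_n$ is nonincreasing, $\max_{n\ge\epsilon N}\mathcal R_n\to0$.

**Products.** We claim that $\Pi_{i,N}(\lambda_j)\le e^{-2\lambda_jv(i)}+Ce^{-c'q}$. If $\eta_i\lambda_j\le1$, the first term suffices, because $\sum_{l\ge i}\eta_l\ge v(i)$.

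Otherwise $\lambda_j>\lambda_1/2$ and $\eta_i>\eta/2$. Keep only the factors with $\eta_l\le\eta/2$. They come after step $i$, satisfy $\eta_l\lambda_j\le1$, and have $\sum\eta_l\ge c'q-h$. This gives the second term.

Up to negligible errors, therefore, $\mathsf S_N\le S(T)$ and $\sigma^2\mathsf K_{i,N}\le\eta_i^2K(v(i+1))$.

**Summation.** For $i\ge1$ and $z\in[i-1,i]$, we have $\eta_i\le\eta(z)$ and $v(i+1)\ge v(z)-2\eta(z)$. Also $\eta(z)/(1+v(z))\lesssim q^{-\alpha}$. By (C.1), $K(v(i+1))\le(1+o(1))K(v(z))$ uniformly. Hence

$$\sigma^2\sum_{i\ge\epsilon N}\mathsf K_{i,N}\le(1+o(1))\,\eta W .$$

For $i<\epsilon N$ we have $v(i+1)\asymp T$, so these terms total $O(\epsilon N\eta^2T^{-\nu})=O(\epsilon\eta W)$. Insert both estimates in (D.1) and let $\epsilon\downarrow0$. Negligible errors are absorbed because $UW/D\gtrsim1/D$. □

## E AN UPPER BOUND FOR SIGNSGD

The upper bound in (5.3) is equivalent to $s<2p(2-k)$. It implies $k<2$, and it reads $s<2\alpha$ when $\beta=\alpha$. For $B=O(B_c)$,

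$$B\le T_D^{2k-2+o(1)},\qquad N\ge T_D^{2-k-o(1)}.\tag{E.1}$$

**Lemma E.1.** *Assume (5.3), $B=O(B_c)$, $\eta\le h$, $T\asymp T_D$ and $r\asymp1$. Then $\mathcal R\le(1+o(1))\mathcal J$.*

*Proof.* **Scales.** Fix a mode $j$. Put $y=\omega_jT$, $d_*=d_{N-1}$, $L=1/\log D$ and $\ell=\lceil\log^4D\rceil$. Then $d_i\asymp d_*(N-i)^p$, and the sum of the $d_i$ over either half of training is of order $y$. On every interval $I$ of steps,

$$\max_Id_i\lesssim|I|^{-1}\sum_Id_i.\tag{E.2}$$

Let $k_0=s+2-\nu$, so that $s<k_0\le k<2$. Since $b_j\lesssim\omega_j^{k_0}$, we have $X_0^2\lesssim BT^{-k_0}y^{k_0}$. The exponent $2k-2-k_0$ is negative: it equals $k-2$ if $\beta=\nu-1$, and is less than $s-2\alpha$ if $\beta=\alpha$. So (E.1) gives

$$|X_0|\le D^{-c'}\max\{1,y\}.\tag{E.3}$$

**Confinement.** We use an excursion argument in the spirit of Hajek (1982). The Azuma–Hoeffding inequality states that a sum of martingale differences bounded by $a_i$ exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2\sum a_i^2))$. Together with (E.2), it shows that

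$$\Big|\sum_Id_i\big[\operatorname{sign}(X_i+\zeta_{i,j})-f(X_i)\big]\Big|\le\frac{f(L)}2\sum_Id_i$$

holds for all intervals with $|I|\ge\ell$, outside an event of probability at most $2N^2e^{-c'L^2\ell}$. This probability is negligible, uniformly in $j$.

Work on the good event. Over any $\ell$ or more consecutive steps taken from positions above $L$, the chain drops by at least $\frac12f(L)\sum d_i$. Suppose $X_n>L$, and let $i$ be minimal such that $X_i,\dots,X_n>L$.

By (E.3), $i=0$ is impossible if $y\le\log^3D$. It is also impossible if $y>\log^3D$ and $n\ge N/2$, since the drop would be at least $c'Ly>|X_0|$.

If $i\ge1$, then $X_i\le L+d_{i-1}$. When $n-i\ge\ell$, the drop exceeds $d_{i-1}$ by (E.2) and $L\ell\to\infty$, which is a contradiction. So $n-i<\ell$. By symmetry,

$$|X_n|\le L+\ell\,d_{(n-\ell)_+}\tag{E.4}$$

for all $n$ if $y\le\log^3D$, and for all $n\ge N/2$ otherwise.

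On every event, $X_n^2\lesssim X_0^2+y^2$, and these bounds sum over $j$ to $D^{O(1)}$. Bad events therefore contribute negligibly below, even after summing over modes and steps.

**Modes with a large last step.** If $d_*>\ell^{-2p-2}$, then (E.4) gives $|X_N|\le D^{o(1)}d_*$. Also $\sigma^2d_*^2/B=\lambda_j\eta_{N-1}^2\lesssim\lambda_jN^{-2p}$. These modes contribute at most $D^{o(1)}N^{-2p}$, which is $o(T^{-s})$ by (5.3) and (E.1).

**The remaining modes.** If $y\le\log^3D$, set $i_0=0$. Then $\ell d_0\le L$, since $d_0\asymp y/N$.

Otherwise, let $i_0$ be the first index $i\ge N/2$ with $\ell d_{i-\ell}\le L$. Since $d_*\le\ell^{-2p-2}$, it exists and $N-i_0\ge\ell^2$. Either $i_0=\lceil N/2\rceil$ or $d_{i_0}\gtrsim L/\ell$. In both cases, $\sum_{i\ge i_0}d_i\gtrsim\log^3D$.

For $n\ge i_0$, (E.4) gives $|X_n|\le2L$. On $|t|\le2L$ we have $tf(t)\ge\chi\kappa t^2$, where $\chi=f(2L)/(2\kappa L)\to1$. Up to the bad-event errors, (C.3) becomes

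$$e_{n+1,j}\le e^{-2\chi\gamma_n\omega_j}\,e_{n,j}+\bar\sigma^2\gamma_n^2\omega_j^2/B .$$

Iterate from $i_0$ and sum over modes. The initial terms with $i_0=0$ total at most $S(\chi T)$. Those with $i_0>0$ are damped by $e^{-c'\log^3D}$ and are negligible.

For $n\ge\max\{1,i_0\}$ and $z\in[n-1,n]$, we have $\gamma_n\le\gamma(z)$ and $\omega_j(v(z)-v(n+1))\le2L$. The noise from these steps is thus at most

$$\frac{e^{4L}}B\int_0^N\gamma(z)^2K(\chi v(z))\,dz=\frac{e^{4L}}\chi\,\frac UD\,W(\chi T,\chi q).$$

Step $0$ adds $O(\gamma^2T^{-\nu}/B)=O(N^{-1}UW/D)$. Lemma A.1 completes the proof. □

## F PROOFS OF PROPOSITION 4.1 AND THEOREMS 2 AND 3

Let $\mathcal L$ be $\mathcal F$ or one of the two risks. Each is continuous in $(\eta,r)$. For the risks, this follows from continuity in each mode and dominated convergence. For SGD, (D.1) and (D.2) with $i=0$ show that $\mathcal R\to\infty$ as $\eta\to\infty$, uniformly in $r$. So minimizers exist in all three problems.

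Unmarked parameters below belong to a minimizer of $\mathcal L$, and a superscript $\circ$ marks the minimizer of $\mathcal J$. Passing to subsequences, we may assume $x\to x_\infty\in[0,\infty]$.

**Scales of the predicted optimum.** If $x_\infty<\infty$, then $\rho^\circ\asymp1$ and $q^\circ\asymp U^\circ\asymp T_D=o(D)$.

The case $x_\infty=\infty$ arises only with $\mu=1$, $\beta>0$ and $\nu\ne1+\alpha$. Then $U^\circ=\bar U=hN$ and $\rho^\circ\to0$. By (4.2), $q^\circ\sim\bar q$, where

$$\bar q^{\,1+\beta}=\frac{gM\bar U^{s+2}}{c\,sC_SD}\asymp\frac{N^{s+1}}B=\Big(\frac{B_2}B\Big)^{s+2}.\tag{F.1}$$

Thus $\bar q\to\infty$ if $B=o(B_2)$, and $\bar q/\log D\to\infty$ if $B\le B_2/\log D$. Moreover,

$$(\rho^\circ D/U^\circ)^{1+\beta}\asymp N^{s-\beta}B^\beta\to\infty .$$

**Comparison schedules.** For $\mathcal F$ and signSGD, we compare with $(\eta^\circ,r^\circ)$. For SGD, we compare with $((1-\delta)\eta^\circ,r^\circ)$, where

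$$\max\{1/N,\ U^\circ/D\}\ll\delta\ll\rho^\circ .$$

The scales above show that such a $\delta$ exists and that Lemma D.2 applies. For both optimizers, $N$ is at least a positive power of $D$.

**Bounded $x$.** The comparison schedules and Lemmas A.1, D.2 and E.1 give $\min\mathcal L\le(1+o(1))\mathcal J^\circ\asymp T_D^{-s}$. The signal bound, from (3.2) or Lemma C.1, forces $T\gtrsim T_D$. Also $U\le(1+o(1))\bar U$, by the constraint or by Lemma D.1.

For SGD, $Z\le B\mathcal R\lesssim MT_D^{-\beta}\to0$. For signSGD with $\nu\ge1+\alpha$, $Z\le B\mathcal R\le T_D^{s-2\alpha+o(1)}\to0$. In these cases, Lemma C.1(a) gives $\mathcal L\ge(1-o(1))\mathcal F$, as holds trivially for $\mathcal L=\mathcal F$.

Then $W(T,q)\ge W(T,T)\gtrsim MT^{-\beta}$ shows that $u=U/T_D$ is bounded. Pass to a subsequence with $(u,\rho)\to(u_\infty,\rho_\infty)$, where $u_\infty>0$. Apply Lemma A.1 to $W(T,q)\ge W(T,\max\{q,\epsilon T\})$ and let $\epsilon\downarrow0$. This gives

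$$\liminf\frac{\mathcal L}{sC_ST_D^{-s}}\ge J(u_\infty,\rho_\infty),\tag{F.2}$$

where the right side may be infinite if $\rho_\infty=0$.

For signSGD with $\nu<1+\alpha$, use Lemma C.1(b) instead. With $\epsilon=1/2$, it shows that $u$ is bounded. For each $\epsilon$, along a convergent subsequence,

$$T^\beta\int_{\epsilon T}^TK(v)\psi(v/q)\,dv\to C_K\int_\epsilon^1t^{-\nu}\psi(t/\rho_\infty)\,dt .$$

Letting $\epsilon\downarrow0$ and using (A.1) gives (F.2) again.

Hence $(u_\infty,\rho_\infty)$ minimizes $J$ subject to $u\le u_0x_\infty^{-\mu}$, a constraint that is void if $x_\infty=0$. By Appendix B, this minimizer is unique, has $\rho_\infty>0$, and is the limit of $(u^\circ,\rho^\circ)$. This proves (4.4).

**Diverging $x$.** Put $\Delta=sC_S\bar U^{-s-1}\bar q=o(S(\bar U))$. The function $S$ is convex, by assumption or by (5.1). The monotone density theorem (Bingham et al., 1987, §1.7) therefore gives $-S'(t)\sim sC_St^{-s-1}$. For $T\sim U\sim\bar U$ and fixed $y>0$, this fact, Lemma A.1 and (F.1) yield

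$$S(T)-S(\bar U)=(1+o(1))\,\Delta\,\frac{\bar U-U+cq}{\bar q},\qquad\frac UD\,W(T,y\bar q)\sim\Delta\,\frac c\beta\,y^{-\beta}.\tag{F.3}$$

Evaluating the comparison schedule gives

$$\min\mathcal L\le S(\bar U)+\big(c+c/\beta+o(1)\big)\Delta.\tag{F.4}$$

At a minimizer, the signal bound now forces $T\ge(1-o(1))\bar U$. The constraint or Lemma D.1 gives $T\le U\le(1+o(1))\bar U$. So $T\sim U\sim\bar U$ and $r\to0$. The constraint, or the second part of Lemma D.1, then gives $U\le\bar U+o(\bar q)$.

For SGD, the error $S(T)/N\asymp\Delta/\bar q$ in Lemma C.1 is $o(\Delta)$. Hence (F.3) and (F.4) imply $Z\lesssim B\Delta\asymp\bar q^{-\beta}\to0$, and Lemma C.1(a) applies. For both $\mathcal F$ and SGD, we conclude that

$$(1+o(1))\,\frac{cq}{\bar q}+(1-o(1))\,\frac{UW(T,q)}{D\Delta}\le c+\frac c\beta+o(1).$$

So $q/\bar q$ is bounded. By (F.3) and monotonicity of $W$, each limit point $y$ satisfies $y+y^{-\beta}/\beta\le1+1/\beta$. The left side has its unique minimum at $y=1$, so $q\sim\bar q\sim q^\circ$. Since $r=q/(mU)$, we obtain $r^\star\sim r^\circ$.

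Finally, $\eta^\star\sim h$ and $\min\mathcal L\sim S(\bar U)\sim\mathcal J^\circ$. This proves (4.4).

**Sharpness in Proposition 4.1.** Replace a ratio $r>0$ by $0$, keeping the same peak $\eta>0$. The intrinsic time rises from $T$ to $T+cq\le hN$. By convexity, $S$ falls by at least $c'qN^{-s-1}$ for $N\ge1$. The noise term rises by at most $(h/B)(1+c)q\|K\|_\infty$. The replacement strictly lowers $\mathcal F$ once $BN^{-s-1}=(B/B_2)^{s+2}$ exceeds a constant. The same estimates show that the constant schedule $\eta=h$ then beats $\eta=0$. Hence $r^\star=0$. □
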